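\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage{microtype}
\usepackage{hyperref}
\hypersetup{hidelinks}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Qs}{\mathcal Q_s}
\newcommand{\Ccal}{\mathcal C}
\newcommand{\eps}{\varepsilon}
\newcommand{\val}{\operatorname{val}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
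\newcommand{\norm}[1]{\left\lVert #1\right\rVert}

\title{Tight Running-Time Bounds for Greedy Neural Learning\\ on Infinite-Dimensional Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Greedy learning of shallow networks from infinite-dimensional inputs has statistical
guarantees that are uniform in the input resolution, provided an oracle selects the
neurons. We determine the cost of removing this oracle. If the $j$th input coordinate
is bounded by $j^{-s}$, selecting a neuron to accuracy $\xi$ takes time
$\exp(\Theta(\xi^{-1/s}))$, and learning within the weighted variation budget to squared
error $\eps$ takes time $\exp(\Theta(\eps^{-1/(2s)}))$. The lower bounds assume the gap
exponential time hypothesis and hold for noiseless targets. Under the ordinary
exponential time hypothesis, the same learning exponent holds for algorithms that may
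return a network of any width, with any inner weights, and with outer weights of
polynomial total size. The proof constructs instances whose labels can be computed
efficiently although every such network fitting them certifies the satisfiability of a
formula. A restriction on the weights is necessary: any stretched-exponential budget
strictly lowers the exponent.
\end{abstract}

\section{Introduction}

A regression method for functional inputs has to work with finitely many coordinates,
finitely many neurons, and finitely many observations. It also has to finish in finite
time. When the coordinates decay, one may hope that this last requirement is mild,
since only a few directions of the input have appreciable size.

Bern\'a, Falc\'o, and Mond\'ejar \cite{bfm} recently quantified the first three
requirements. For targets in a parameter-weighted variation ball and coordinates bounded
by $1/j$, their fully-corrective greedy estimator has squared error
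$O(N^{-1}+m^{-1}+n^{-1/2})$, up to logarithms, at resolution $N$, width $m$, and sample
size $n$. Each greedy step calls an oracle for a nonconvex parameter search. They
identify this oracle as the main unresolved issue of their theory and ask for a provable
approximate version of it.

This paper shows how far their guarantee can be improved into an algorithmic one. For
the envelope $1/j$, their error is attained in time $\exp(O(n^{1/4}))$ by searching a
suitable finite pool of neurons. The main result is that, under the exponential time
hypothesis, the exponent $1/4$ cannot be lowered. This remains true if greedy selection
is replaced by any other training method, if the labels are noiseless, and if the
variation budget is enlarged by an arbitrary polynomial factor.

Hardness of neural training has been studied from several directions. Bach
\cite{bach} discusses the hardness of the unit-addition step for convex neural networks.
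Wang and Pilanci \cite{wp} prove that regularized two-layer training is NP-hard to
approximate within a small constant factor. The closest work is that of Goel, Klivans,
Manurangsi, and Reichman \cite{gkmr}. For inputs in a Euclidean ball and ReLU networks of
prescribed width, they give conditional running-time bounds that are essentially tight
in the accuracy, and they separate proper from improper learning. Our lower bounds also
cover the ball, but they allow any width and a polynomial loss in norm. Hardness for
arbitrary predictors is known under cryptographic or average-case assumptions
\cite{ks,dv}. Results of that kind cannot give the exponent found here, because
Section~\ref{sec:large} beats it with networks having very large weights.

Two requirements make the reduction delicate. The labels must be the exact values of a
network of small variation norm, and they must be generated without knowing that
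network. In addition, the gap in norm must be amplified to any prescribed polynomial
while the signal shrinks only by a small power. We meet both by writing each symbol of
a proof into one of four slots and averaging over the slot. Every parity test then has
an average answer that does not depend on the proof.

The encoding of projection games by linear equations is due to Arora, Babai, Stern, and
Sweedyk \cite{abss}. Penalizing long lists by noise is familiar from H\aa stad's tests
\cite{hastad}. Randomizing an honest proof is an idea of Feige and Kilian \cite{fk},
whose hardness of coloring underlies the results of \cite{abfkp} on proper learning of
Boolean concepts. We use the almost-linear-size games of Moshkovitz and Raz \cite{mr} as
a black box. The upper bounds rest on standard nets, extrapolation in the noise level,
and random features \cite{rr}.

For the envelope $j^{-s}$, the contributions are as follows.
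\begin{enumerate}[label=(\roman*)]
\item We give a neuron oracle with additive error $\xi$ and running time
$\exp(O(\xi^{-1/s}))$, and a learner with squared error $\eps$ and running time
$\exp(O(\eps^{-1/(2s)}))$. The resolution enters only through a polynomial factor
(Theorem~\ref{thm:upper}).
\item Under the exponential time hypothesis, the exponents $1/s$ and $1/(2s)$ are optimal
even for polynomially weak oracles, and even for learners whose only constraint is a
polynomial bound on the outer weights (Theorem~\ref{thm:eth}).
\item Under the gap version of the hypothesis, both running times are optimal up to the
constant in the exponent, for every fixed enlargement of the budget
(Theorem~\ref{thm:gap}).
\item A budget of size $\exp(\eps^{-\kappa})$, for any $\kappa>0$, permits a strictly
smaller learning exponent (Theorem~\ref{thm:large}).
\end{enumerate}

Section~\ref{sec:setting} defines the computational problems, and Section~\ref{sec:pool}
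proves the upper bounds. Sections~\ref{sec:tests} and~\ref{sec:instances} construct the
hard instances, from which Section~\ref{sec:lower} derives the lower bounds.
Section~\ref{sec:large} treats large budgets.

\section{Computational setting}\label{sec:setting}

We identify an input with its coordinate sequence. Fix a rational $s\ge1/2$ and put
\[
\Qs:=\{x\in\ell^2:|x_j|\le j^{-s}\text{ for all }j\}\quad(s>1/2),
\qquad
\mathcal Q_{1/2}:=\{x\in\ell^2:\norm x\le1\}.
\]
The canonical quasi-Polish envelope of \cite{bfm} is $s=1$. We regard $\R^N$ as the span
of the first $N$ coordinates, with projection $P_N$. The letter $C$ denotes constants
depending only on $s$.

As in \cite{bfm}, let $\rho(y)=y_+/(1+y_+)$, and for $\theta=(w,b)\in\ell^2\oplus\R$ set
\[
g_\theta(x):=\rho(\ip wx+b),\qquad
c(\theta):=1+\norm\theta,\qquad
\psi_\theta:=g_\theta/c(\theta).
\]
We will use the elementary representations
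\begin{equation}
|y|=\frac2\pi\int_0^\infty\frac{1-\cos\omega y}{\omega^2}\,d\omega,
\qquad
\rho(y)=\int_{[0,\infty)}(y-b)_+\,d\nu(b),
\label{eq:rep}
\end{equation}
where $\nu=\delta_0-2(1+b)^{-3}\,db$ has total variation $2$.

\begin{definition}[Networks and their costs]
A \emph{network} is a finite sum $u=\sum_ia_ig_{\theta_i}$. Its \emph{weighted cost} is
$\sum_i|a_i|c(\theta_i)$ and its \emph{outer cost} is $\sum_i|a_i|$.
\end{definition}

These costs correspond to the weighted and unweighted variation norms of \cite{bfm}.
A bound on the outer cost is the weaker constraint, since it leaves the inner weights
free. Neither cost restricts the width.

\begin{definition}[Approximate neuron oracle]
Let $0<\gamma\le1$ and $0<\xi<1$. A $(\gamma,\xi)$-\emph{oracle} receives
$x_1,\ldots,x_n\in\Qs\cap\R^N$ and residuals $r\in[-1,1]^n$. With probability at least
$2/3$ it returns $\widehat\theta\in\R^{N+1}$ such that
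\[
|\langle r,\psi_{\widehat\theta}\rangle_n|
\ge\gamma\Bigl(\sup_\theta|\langle r,\psi_\theta\rangle_n|-\xi\Bigr),
\qquad
\langle r,\psi\rangle_n:=\frac1n\sum_{i=1}^nr_i\psi(x_i).
\]
\end{definition}

This includes both the weak selection rule of \cite[Section~5]{bfm} and the additive
error allowed in \cite[Remark~7.2]{bfm}.

\begin{definition}[Learner]\label{def:learner}
A law of $(X,Y)\in\Qs\times[-1,1]$, with input marginal $\mu$, is \emph{admissible} if
$f_\star(x):=\E[Y\mid X=x]$ equals $\int\psi_\theta(x)\,d\lambda(\theta)$ for a signed
measure $\lambda$ of total variation at most $1$. A \emph{learner} receives $N$,
$\eps\in(0,1)$, and as many independent copies of $(P_NX,Y)$ as it requests. For every
admissible law it returns, with probability at least $2/3$, a network $u$ on $\R^N$ with
\[
\norm{u-f_\star}_{L^2(\mu)}^2\le2\eta_N(\mu)^2+\eps,
\qquad
\eta_N(\mu)^2:=\E\norm{(I-P_N)X}^2.
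\]
It has \emph{weighted budget} $V$, or \emph{outer budget} $V$, if the corresponding cost
of its output is at most $V=V(N,\eps)$.
\end{definition}

The lower bounds concern randomized Turing machines and use rational data of polynomial
bit length. The upper bounds count arithmetic operations, with Gaussian sampling,
diagonalization of symmetric matrices, and convex quadratic programming charged at
polynomial cost.

\subsection{The complexity hypotheses}

We use the standard randomized forms of two hypotheses. The first comes from
\cite{ipz}. The second comes from \cite{dinur,mara}, and its bounded-occurrence form
follows from the linear-size reduction of \cite{py}.

\begin{assumption}[ETH]\label{ass:eth}
For some $c_0>0$, no bounded-error randomized algorithm decides satisfiability of
$3$-CNF formulas with $M$ clauses in time $O(2^{c_0M})$.
\end{assumption}

\begin{assumption}[Gap-ETH]\label{ass:gap}
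There are $c_0,\gamma_0>0$ and $\Delta_0$ with the following property. Among $3$-CNF
formulas with $M$ clauses in which each variable occurs at most $\Delta_0$ times, no
bounded-error randomized algorithm running in time $O(2^{c_0M})$ distinguishes
satisfiable formulas from those in which every assignment violates at least
$\gamma_0M$ clauses.
\end{assumption}

\section{Greedy selection from a finite pool}\label{sec:pool}

Let $\Ccal_{N,V}$ consist of the functions $\int\psi_\theta\,d\lambda$, where $\lambda$ is
a signed measure on $\R^{N+1}$ of total variation at most $V$. Put
$L(u):=\E[u(X)^2-2Yu(X)]$, let $L_n$ be its empirical version, and write
$e_n:=\sqrt{\log(2+\log n)/n}$. We use the following facts from \cite{bfm}, whose proofs
involve the envelope only through the bound on $\norm X$.
\begin{enumerate}[label=(F\arabic*)]
\item For an admissible law there is $f_N\in\Ccal_{N,1}$ with
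$\norm{f_N-f_\star}_{L^2(\mu)}\le\eta_N(\mu)$ \cite[Lemma~4.2]{bfm}.
\item The class $\{\pm\psi_\theta\}$ has Rademacher complexity at most $Ce_n$ on any
$n\ge2$ points of $\Qs\cap\R^N$. For $V\ge1$ and $|Y|\le1$, with probability at least
$0.95$, $\sup_{\Ccal_{N,V}}|L-L_n|\le CV^2e_n$
\cite[Lemma~6.2 and the proof of Theorem~8.1]{bfm}.
\item After $m$ fully-corrective greedy steps with weighted budget $V$, the empirical
loss is within $16V^2/m$ of its infimum \cite[Proposition~7.1]{bfm}. The proof uses only
that the atoms are bounded by one, so it also applies when selection and infimum are
both restricted to a finite pool $\Theta\subset\R^{N+1}$.
\end{enumerate}

Since $L(u)-L(f_\star)=\norm{u-f_\star}_{L^2(\mu)}^2$, these facts show that, with
probability at least $0.95$, the $m$th iterate over a pool $\Theta$ satisfies
\begin{equation}
\norm{u_m-f_\star}_{L^2(\mu)}^2
\le2\eta_N(\mu)^2+2\inf_f\norm{f-f_N}_{L^2(\mu)}^2+\frac{16V^2}m+CV^2e_n.
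\label{eq:pool}
\end{equation}
The infimum runs over networks with parameters in $\Theta$ and weighted cost at most
$V$. The pool may depend on the sample, because (F2) is uniform.

\begin{lemma}[Rounding the scale and the bias]\label{lem:round}
For $0<\delta\le1$ let
$\Gamma_\delta:=(\delta\Z\cap[0,1/\delta])\times(\delta\Z\cap[-1,1])$. Write
$\theta=t(v,\beta)$ with $t\ge0$ and $\norm v^2+\beta^2=1$. There is
$(t',\beta')\in\Gamma_\delta$ with $t'\le t$ and $|\beta'|\le|\beta|$ such that
\[
F_\theta(v',x):=\frac{\rho\bigl(t'(\ip{v'}x+\beta')\bigr)}{1+t}
\]
satisfies $|\psi_\theta(x)-F_\theta(v',x)|\le|\ip{v-v'}x|+C\delta$ for all $v'$ and all
$x\in\Qs$.
\end{lemma}

\begin{proof}
If $t>1/\delta$, then $0\le\psi_\theta\le\delta$ and we take $t'=\beta'=0$. Otherwise
round $t$ and $\beta$ toward zero. The two arguments of $\rho$ then differ by at most
$\delta|\ip vx+\beta|+t'(|\ip{v-v'}x|+\delta)$, and $\rho$ is $1$-Lipschitz.
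\end{proof}

\begin{theorem}[A pool whose size is independent of the resolution]\label{thm:upper}
Given $k\ge1$ and a sample, one can construct in time $\poly(N,n)e^{Ck}$ a pool of at
most $e^{Ck}$ parameters with the following properties. Exhaustive search over the pool
is a $(1,Ck^{-s})$-oracle. If the sample comes from an admissible law, the greedy
iterate over the pool with weighted budget $1$ satisfies, with probability at least $0.9$,
\begin{equation}
\boxed{\ \norm{u_m-f_\star}_{L^2(\mu)}^2
\le2\eta_N(\mu)^2+\frac{16}m+Ce_n+Ck^{-2s}.\ }
\label{eq:upper}
\end{equation}
In particular, there are a $(1,\xi)$-oracle running in time
$\poly(N,n)\exp(C\xi^{-1/s})$ and a learner with weighted budget $1$ running in time
$\poly(N)\exp(C\eps^{-1/(2s)})$.
\end{theorem}

\begin{proof}
Let $\widehat\Sigma=n^{-1}\sum_ix_ix_i^\top$ have eigenvalues
$\ell_1\ge\ell_2\ge\cdots$. We claim that $\ell_i\le Ci^{-2s}$. For $s=1/2$ this holds
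because the trace is at most one. For $s>1/2$, delete the first $\lfloor i/2\rfloor$ rows
and columns. The remaining matrix has trace at most $Ci^{1-2s}$, so interlacing gives
$\ell_i\le Ci^{1-2s}/\lceil i/2\rceil$.

We may assume $N\ge k$: append zero coordinates, and discard them from the pool at the
end, which only decreases parameter norms. Put $h_i=(i/k)^s/\sqrt k$ for $i\le k$. Let
$\mathcal N$ be the set of vectors in the unit ball whose $i$th coordinate in the
eigenbasis lies in $h_i\Z$ for $i\le k$ and vanishes for $i>k$. The boxes with sides
$h_i$ centered at these points have disjoint interiors and lie in the $k$-dimensional
ball of radius $2$. Each has volume at least $k^{-k/2}e^{-sk}$, so
$|\mathcal N|\le e^{Ck}$. The set can be enumerated one coordinate at a time. With
$\delta=k^{-s}$, define
\[
\Theta:=\{t'(v',\beta'):v'\in\mathcal N,\ (t',\beta')\in\Gamma_\delta\}.
\]

Given $\theta=t(v,\beta)\in\R^{N+1}$, obtain $v'\in\mathcal N$ by rounding the
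eigencoordinates of $v$ toward zero. Then $\norm{v'}\le\norm v$, $\norm{v-v'}\le1$, and
\[
(v-v')^\top\widehat\Sigma(v-v')\le\sum_{i\le k}\ell_ih_i^2+Ck^{-2s}\le C\delta^2.
\]
With $\theta'=t'(v',\beta')$ from Lemma~\ref{lem:round}, we have $c(\theta')\le1+t$. Hence
$F_\theta(v',\cdot)$ is a multiple of $\psi_{\theta'}$ by a number in $[0,1]$, and it lies
within $C\delta$ of $\psi_\theta$ in the empirical $L^2$ norm. This proves the oracle
statement.

Let $\Sigma=\E\widehat\Sigma$. The squared distance between the same two functions in
$L^2(\mu)$ is at most $C(\delta^2+\|\Sigma-\widehat\Sigma\|_{\mathrm{HS}})$, and
$\E\|\Sigma-\widehat\Sigma\|_{\mathrm{HS}}^2\le C/n$. Replace each atom in a
representation of $f_N$ by its rounded version. With probability at least $0.95$, the
infimum in \eqref{eq:pool} is then at most $C(\delta^2+n^{-1/2})$, which gives
\eqref{eq:upper}.
\end{proof}

\section{Parity tests with witness-independent answers}\label{sec:tests}

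A \emph{projection game} consists of a bipartite multigraph without isolated vertices,
with edge set $E$ and maximum degree $\Delta$, an alphabet $[q]$, and a partial map
$\pi_e:[q]\to[q]$ for each edge. A labeling $(\sigma_p)$ of the vertices satisfies the
edge $e=(p,p')$, with left endpoint $p$, if $\pi_e(\sigma_p)=\sigma_{p'}$. The
\emph{value} $\val$ is the largest fraction of edges satisfied by a labeling.

\begin{theorem}[Moshkovitz--Raz \cite{mr}]\label{thm:mr}
For every $\zeta\in(0,1)$ there are an integer $q$ and a polynomial-time reduction that
maps a $3$-CNF formula with $M$ clauses to a projection game with alphabet $[q]$ and at
most $M^{1+o(1)}$ edges. The value is $1$ if the formula is satisfiable and at most
$\zeta$ otherwise.
\end{theorem}

Given a game, introduce variables over $\mathbb F_2$ as follows. Each left vertex $p$ has
variables $z_{p,\sigma,y}$, for $\sigma\in[q]$ and four \emph{slots} $y\in[4]$. Each right
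vertex $p'$ has variables $z_{p',\tau}$, for $\tau\in[q]$. The set $I$ of all variables
has size at most $5q|E|$. The $q+1$ \emph{consistency equations} of an edge $e=(p,p')$ are
\begin{equation}
\sum_{\tau\in[q]}z_{p',\tau}=1,
\qquad
z_{p',\tau}+\sum_{\sigma\in\pi_e^{-1}(\tau)}\ \sum_{y\in[4]}z_{p,\sigma,y}=0
\quad(\tau\in[q]).
\label{eq:consistency}
\end{equation}

\begin{definition}[Random parity test]
Choose, uniformly and independently, an edge $e=(p,p')$, a subset of its consistency
equations, and slots $y_1,\ldots,y_q\in[4]$. Add the chosen equations to
\begin{equation}
\sum_{\sigma\in[q]}z_{p,\sigma,y_\sigma}=0.
\label{eq:slot}
\end{equation}
Write the sum as $\sum_{j\in S}z_j=b$ with $S\subset I$, and put $\chi=(-1)^b$. The
\emph{test} is the pair $(S,\chi)$. It always has $|S|\le5q$. Its \emph{bias polynomial}
is
\[
P(t):=\E\Bigl[\chi\prod_{j\in S}t_j\Bigr],\qquad t\in[-1,1]^I.
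\]
\end{definition}

\begin{lemma}[Exact completeness and soundness]\label{lem:test}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If $\val=1$, there are $z^1,\ldots,z^4\in\{0,1\}^I$ such that every possible test
$(S,\chi)$ satisfies
\[
\frac14\sum_{y=1}^4(-1)^{\sum_{j\in S}z^y_j}=\frac\chi2.
\]
\item For every game and every $t\in[-1,1]^I$,
\[
|P(t)|\le\frac{\val}2
\qquad\text{and}\qquad
|P(t)|\le\frac\Delta{|E|}\sum_{j\in I}(1-t_j).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix a labeling that satisfies every edge. In $z^y$, set $z_{p,\sigma_p,y}=1$ for each
left vertex and $z_{p',\sigma_{p'}}=1$ for each right vertex, and set all other
variables to zero. Every $z^y$ satisfies all consistency equations. It violates
\eqref{eq:slot} exactly when $y=y_{\sigma_p}$. Thus each test is passed by exactly three
of the four assignments.

(b) Since $P$ is multilinear, it suffices to prove the first inequality at
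$t_j=(-1)^{z_j}$, with $z\in\mathbb F_2^I$. Define the lists
\[
\mathcal L_p:=\Bigl\{\sigma:\sum_yz_{p,\sigma,y}=1\text{ in }\mathbb F_2\Bigr\},
\qquad
\mathcal L_{p'}:=\{\tau:z_{p',\tau}=1\},
\]
and call an edge \emph{good} if all its consistency equations hold. Condition on the
edge. If it is not good, averaging over the subset of equations gives zero. If it is
good, the conditional expectation is
\[
\prod_{\sigma\in[q]}\Bigl(\frac14\sum_{y=1}^4(-1)^{z_{p,\sigma,y}}\Bigr).
\]
The factors with $\sigma\in\mathcal L_p$ equal $\pm1/2$, and the others have modulus at
most one.

On a good edge $\mathcal L_{p'}$ is nonempty, and each of its elements has a preimage in
$\mathcal L_p$. Label each vertex independently by a uniform element of its list, or
arbitrarily if the list is empty. A good edge is then satisfied with probability at
least $1/|\mathcal L_p|$. As $2^{-j}\le1/(2j)$ for integers $j\ge1$,
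\[
|P(t)|\le\frac1{|E|}\sum_{e\text{ good}}2^{-|\mathcal L_p|}
\le\frac1{2|E|}\sum_{e\text{ good}}\frac1{|\mathcal L_p|}
\le\frac{\val}2.
\]

For $z=0$ no edge is good, so $\E\chi=P(1,\ldots,1)=0$. Hence
\[
|P(t)|\le\E\Bigl|1-\prod_{j\in S}t_j\Bigr|\le\sum_{j\in I}\Prob(j\in S)(1-t_j).
\]
A variable can belong to $S$ only if the chosen edge meets its vertex, which happens
with probability at most $\Delta/|E|$.
\end{proof}

\begin{remark}[Interpretation]
Part (a) holds for every test. A single assignment that passes three quarters of the
tests would give a noisy regression problem. The average of the four assignments gives
the exact value $\chi/2$, which is known to anyone who can generate the test.
\end{remark}

\section{Noiseless hard instances}\label{sec:instances}

We now turn parity tests into regression data. Fix a game and an integer $R\ge2$. Put
$T:=5qR$. Choose $N$ and $h$, both integer powers of two, with
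\[
T|E|\le N<2T|E|,\qquad \frac{N^{-s}}{2T}<h\le\frac{N^{-s}}T,
\qquad\text{and set}\qquad
A:=\frac{2^{-R}h}{600\,T}.
\]
Place $R$ disjoint copies of $I$ in $[N]$. Let $W$ be the Sylvester--Hadamard matrix of
order $N$, so that $W_{ij}=\pm1$ and $W^\top W=WW^\top=N\,\mathrm{Id}$.

\begin{definition}[The law associated with a game]\label{def:law}
Draw independent tests $(S_1,\chi_1),\ldots,(S_R,\chi_R)$, one in each copy of $I$. Let
$U\in\{-1,0,1\}^N$ have independent uniform signs on $S_1\cup\cdots\cup S_R$ and zeros
elsewhere. Set
\begin{equation}
X:=hWU,\qquad \chi:=\chi_1\cdots\chi_R,\qquad Y:=A\chi.
\label{eq:law}
\end{equation}
\end{definition}

This law can be sampled in time polynomial in $N$. Since $\norm U_1\le T$, we have
$|X_j|\le N^{-s}$ for all $j\le N$. Therefore $X\in\Qs\cap\R^N$ and $\eta_N(\mu)=0$. The
matrix $W$ spreads a sparse test over all $N$ coordinates. This gains a factor
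$\sqrt N$ in signal, which is needed to match Theorem~\ref{thm:upper}.

\begin{lemma}[Parity along one direction]\label{lem:interp}
Let $hT\le1$ and $\norm w\le1$. There is a network of weighted cost at most $600T/h$ that
equals $(-1)^j$ whenever $\ip wx=hj$ with $j\in\Z$ and $|j|\le T$.
\end{lemma}

\begin{proof}
Take $u(x)=\sum_{i=0}^{2T}a_i\rho(\ip wx+h(T-i+1))$, and put $\varrho_k=\rho(hk)$ for
$k\in\Z$. The required values form the triangular system
\[
\sum_{i\le l}a_i\varrho_{l-i+1}=(-1)^{l-T},\qquad0\le l\le2T,
\]
which is solvable because $\varrho_1>0$. Extend both sides by zero for $l<0$ and take
second backward differences. With $d_k=\varrho_{k+1}-2\varrho_k+\varrho_{k-1}$, this gives
$|\sum_{i\le l}a_id_{l-i}|\le4$. We have $d_0=\varrho_1$, and $d_k\le0$ for $k\ge1$ by
concavity. Thus
\[
d_0-\sum_{k=1}^{2T}|d_k|=\varrho_{2T+1}-\varrho_{2T}
=\frac h{(1+2Th)(1+(2T+1)h)}\ge\frac h{12}.
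\]
Summing over $l$ yields $(h/12)\sum_i|a_i|\le4(2T+1)\le12T$. Each bias has modulus at
most $2$, so each neuron has $c(\theta)<4$. The weighted cost is at most $576T/h$.
\end{proof}

\begin{proposition}[Satisfiable games give noiseless targets]\label{prop:yes}
If $\val=1$, there is a network $f_\star$ of weighted cost at most $1$ with
$Y=f_\star(X)$ for every outcome of \eqref{eq:law}.
\end{proposition}

\begin{proof}
For $\mathbf y\in[4]^R$, let $z^{\mathbf y}\in\{0,1\}^N$ equal $z^{y_r}$ on the $r$th copy
of $I$ and zero elsewhere. Put $w_{\mathbf y}=Wz^{\mathbf y}/N$. Then
\[
\norm{w_{\mathbf y}}\le1,\qquad
\ip{w_{\mathbf y}}X=h\ip{z^{\mathbf y}}U,\qquad
|\ip{z^{\mathbf y}}U|\le T.
\]
Lemma~\ref{lem:interp} gives a network $u_{\mathbf y}$ of weighted cost at most $600T/h$
with $u_{\mathbf y}(X)=(-1)^{\ip{z^{\mathbf y}}U}$. The signs of $U$ do not affect this
parity, so Lemma~\ref{lem:test}(a) gives
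\[
4^{-R}\sum_{\mathbf y}u_{\mathbf y}(X)=\prod_{r=1}^R\frac{\chi_r}2=2^{-R}\chi.
\]
Multiply this average by $h/(600T)$.
\end{proof}

\begin{proposition}[No neuron correlates with a game of small value]\label{prop:no}
For every game and every $\theta\in\R^{N+1}$,
\begin{align}
|\E[\chi g_\theta(X)]|&\le CN^2\,(\val/2)^R,\label{eq:no-outer}\\
|\E[\chi\psi_\theta(X)]|&\le2h\sqrt{T\Delta}\,(\val/2)^{R-1}.\label{eq:no-weighted}
\end{align}
\end{proposition}

\begin{proof}
For $\varphi\in\R^N$, let $\varphi^{(r)}$ be its restriction to the $r$th copy of $I$.
Averaging first over the signs of $U$ gives
\begin{equation}
\E\bigl[\chi e^{\mathrm i\ip\varphi U}\bigr]=\prod_{r=1}^RP(\cos\varphi^{(r)}),
\label{eq:fourier}
\end{equation}
with the cosine taken coordinatewise. By Lemma~\ref{lem:test}(b), this has modulus at
most $(\val/2)^R$ at every real frequency $\varphi$.

\paragraph{Unnormalized atoms.}
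We have $\rho(y)=\int_0^\infty\mathbf 1\{y>b\}\rho'(b)\,db$, where $\rho'$ is a probability
density, and $X$ is linear in $U$. It therefore suffices to prove \eqref{eq:no-outer}
with $g_\theta(X)$ replaced by the indicator of an open halfspace in $U$.

On the finite set $\{-1,0,1\}^N$, such a halfspace is described by an affine function
that is at least $1$ inside it and at most $-1$ outside. These conditions form a feasible
system of linear inequalities in $N+1$ unknowns, of full column rank, with all data in
$\{-1,0,1\}$. Applying Cramer's rule at a vertex and clearing the denominator gives an
integer solution with entries bounded by $(N+1)!$. The corresponding affine function
takes integer values of modulus at most $H:=(N+2)!$. The indicator of $\{1,\ldots,H\}$ in
$\Z/(2H+1)\Z$ is a combination of characters whose coefficients have absolute sum
$O(\log H)=O(N^2)$. Applying \eqref{eq:fourier} to each character proves
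\eqref{eq:no-outer}.

\paragraph{Normalized atoms.}
Let $\theta=(w,b)$ and take $\varphi=\omega hW^\top w$, so that
$\norm\varphi^2=\omega^2h^2N\norm w^2$. Put $\varsigma=h\norm w\sqrt{T\Delta}$. Since
$N<2T|E|$, the second inequality of Lemma~\ref{lem:test}(b) gives
\[
|P(\cos\varphi^{(1)})|\le\frac{\Delta\norm\varphi^2}{2|E|}\le\omega^2\varsigma^2.
\]
Use the first inequality for the other $R-1$ factors of \eqref{eq:fourier}. Then
\[
\bigl|\E[\chi e^{\mathrm i\omega\ip wX}]\bigr|
\le(\val/2)^{R-1}\min\{1,\omega^2\varsigma^2\}.
\]
We have $\E\chi=0$ and
$\int_0^\infty\min\{1,\omega^2\varsigma^2\}\omega^{-2}d\omega=2\varsigma$. The first formula
of \eqref{eq:rep} therefore yields, for every $b'\in\R$,
\[
\bigl|\E\bigl[\chi\,|\ip wX+b'|\bigr]\bigr|\le\frac4\pi\,\varsigma\,(\val/2)^{R-1}.
\]
Also $\E[\chi X]=0$, by the symmetry of the signs. As $y_+=(y+|y|)/2$, half of this bound
holds for $(\ip wX+b')_+$. Integrate against $\nu$ and divide by $c(\theta)\ge\norm w$ to
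obtain \eqref{eq:no-weighted}.
\end{proof}

\section{End-to-end running-time lower bounds}\label{sec:lower}

\begin{lemma}[From learning to decision]\label{lem:decide}
Suppose that a game is promised to have value $1$ or value at most $\zeta$. Put
$\xi=A/2$ and $\eps=\xi^2$.
\begin{enumerate}[label=(\alph*)]
\item Consider a learner with weighted or outer budget $V$. Assume that, when
$\val\le\zeta$, every network of corresponding cost at most $2V$ has
$\E[\chi u(X)]\le A/4$. Then a constant number of calls with accuracy $\eps$ decides the
promise problem.
\item Assume that $\sup_\theta|\E[\chi\psi_\theta(X)]|\le\gamma A/4$ when $\val\le\zeta$.
Then a constant number of calls to a $(\gamma,\xi)$-oracle on $n=O((\gamma A)^{-3})$
points decides the promise problem.
\end{enumerate}
The total time is polynomial in $N$, $V$, $1/\gamma$, $1/A$, and the time bound for one
call.
\end{lemma}

\begin{proof}
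(a) Run the learner on samples from \eqref{eq:law}. Reject if it exceeds its time bound.
Check the cost of its output $u$, with enough precision to accept cost at most $V$ and
reject cost above $2V$. Then $|u|\le2V$, so $O(V^2/A^2)$ fresh samples estimate
$\E[\chi u(X)]$ within $A/10$ with probability $0.99$. Accept if the estimate exceeds
$3A/8$.

If $\val=1$, Proposition~\ref{prop:yes} shows that the law is admissible and noiseless.
With probability at least $2/3$, the learner achieves $\E(u(X)-A\chi)^2\le A^2/4$, and
hence $\E[\chi u(X)]\ge A/2$. The acceptance probability is thus at least $0.66$. If
$\val\le\zeta$, it is at most $0.01$.

(b) Draw $n$ samples and use the values of $\chi$ as residuals. If $\val=1$, then
$\langle r,f_\star\rangle_n=A$. Since $f_\star$ has weighted cost at most $1$, some atom
has correlation at least $A$ in modulus. The oracle then returns an atom with
correlation at least $\gamma A/2$, with probability at least $2/3$. If $\val\le\zeta$,
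symmetrization, (F2), and Markov's inequality show that, with probability $0.99$, every
atom has empirical correlation at most $\gamma A/4+Ce_n\le3\gamma A/8$. Evaluating the
returned atom separates the two cases.
\end{proof}

\begin{theorem}[Polynomial relaxations do not lower the exponents]\label{thm:eth}
Assume ETH, and fix $B\ge1$ and $0<\alpha<1/s$. There is no learner with outer budget
$V=(N/\eps)^B$ and running time
\[
\boxed{\ \poly(N)\exp\bigl(\eps^{-\alpha/2}\bigr),\ }
\]
even if it only has to succeed when $Y=f_\star(X)$ and $\eta_N(\mu)=0$. Likewise, there is
no $(\gamma,\xi)$-oracle with $\gamma=(\xi/N)^B$ and running time
$\poly(N,n)\exp(\xi^{-\alpha})$.
\end{theorem}

\begin{proof}
Choose a rational $\delta\in(0,1)$ with $\alpha(s+\delta)<1$. Put $B'=(2B+1)(s+4)$ and
$\zeta=2^{-(B'+1)/\delta}$. Given a formula with $M$ clauses, apply Theorem~\ref{thm:mr},
and then Definition~\ref{def:law} with $R=\lceil\delta\log_2M\rceil$. The alphabet size
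is constant, so
\[
T=O(\log M),\qquad N\le M^{1+o(1)},\qquad 1/A\le M^{s+\delta+o(1)}.
\]
With $\xi=A/2$ and $\eps=\xi^2$, both $N^2V/A$ and $N^2/(\gamma A)$ are at most $M^{B'}$
for large $M$.

If the formula is unsatisfiable, \eqref{eq:no-outer} gives
\[
|\E[\chi\psi_\theta(X)]|\le|\E[\chi g_\theta(X)]|\le CN^2\zeta^R\le CN^2M^{-B'-1}.
\]
For large $M$ this is at most $\min\{A/(8V),\gamma A/4\}$, so both hypotheses of
Lemma~\ref{lem:decide} hold. Either algorithm would therefore decide satisfiability in
time $\exp(M^{\alpha(s+\delta)+o(1)})=2^{o(M)}$, contrary to Assumption~\ref{ass:eth}.
\end{proof}

\begin{theorem}[Matching bounds for fixed budgets]\label{thm:gap}
Assume Gap-ETH, and fix $V\ge1$ and $\gamma\in(0,1]$. There is $c>0$ such that no learner
with weighted budget $V$ has running time
\[
\boxed{\ \poly(N)\exp\bigl(c\,\eps^{-1/(2s)}\bigr),\ }
\]
even if it only has to succeed when $Y=f_\star(X)$ and $\eta_N(\mu)=0$. Likewise, no
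$(\gamma,\xi)$-oracle has running time $\poly(N,n)\exp(c\,\xi^{-1/s})$.
\end{theorem}

\begin{proof}
Given a formula as in Assumption~\ref{ass:gap}, form its clause--variable game. A left
vertex is a clause, labeled by one of its satisfying assignments. A right vertex is a
variable, labeled by a truth value. Edges check agreement. This game has $q=7$, bounded
degree, and at most $3M$ edges. Its value is $1$ in the satisfiable case. In the other
case every violated clause loses an edge, so the value is at most $\zeta=1-\gamma_0/3$.

When $\val\le\zeta$, \eqref{eq:no-weighted} gives
\[
\frac1A\sup_\theta|\E[\chi\psi_\theta(X)]|\le2400\,(35R)^{3/2}\sqrt\Delta\,\zeta^{R-1}.
\]
Fix $R$, independently of $M$, so that the right-hand side is at most
$\min\{1/(8V),\gamma/4\}$. Lemma~\ref{lem:decide} now applies with $N=O(M)$ and
$1/A=O(M^s)$. Either algorithm would solve the gap problem in time $\poly(M)\exp(C'cM)$,
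where $C'$ does not depend on $c$. For small $c$ this contradicts
Assumption~\ref{ass:gap}.
\end{proof}

\begin{corollary}[Canonical quasi-Polish envelope]\label{cor:canonical}
Let $s=1$. From $n$ observations of an admissible law at resolution
$N=\lceil\sqrt n\,\rceil$, a network of weighted cost at most $1$ and squared error
$n^{-1/2+o(1)}$ can be computed, with probability at least $2/3$, in time
$\exp(O(n^{1/4}))$. Under ETH, this error cannot be attained in time $\exp(n^a)$ for any
$a<1/4$, even by networks of outer cost $\poly(n)$.
\end{corollary}

\begin{proof}
Use \eqref{eq:upper} with $m=N$, $k=\lceil n^{1/4}\rceil$, and $\eta_N(\mu)^2\le1/N$.
Conversely, choose $\delta>0$ with $a(2+\delta)<1/2$, and run the faster algorithm with
$n=\lceil\eps^{-2-\delta}\rceil$. The hard instances use at most $1/A\le\sqrt n$
coordinates, so they can be padded with zeros. They would then be learned to accuracy
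$\eps$ in time $\exp(O(\eps^{-a(2+\delta)}))$, which the proof of Theorem~\ref{thm:eth}
excludes.
\end{proof}

\begin{remark}[NP-hardness and ReLU]
The reduction of Theorem~\ref{thm:eth} runs in polynomial time. Hence, unless
$\mathrm{NP}\subseteq\mathrm{BPP}$, no $\poly(N/\eps)$-time learner has polynomial outer
budget. Both theorems also hold for the activation $y_+$, with weighted budgets.
Indeed, Lemma~\ref{lem:interp} then has $d_0=h$ and $d_k=0$ for $k\ge1$, and the
Rademacher bound is the usual contraction estimate. Inequality \eqref{eq:no-weighted} was
proved for $y_+$ along the way, and since $\Delta\le|E|$ it can replace
\eqref{eq:no-outer}.
\end{remark}

\section{Large variation budgets}\label{sec:large}

Some restriction on the output is necessary in Theorem~\ref{thm:eth}. With large
coefficients, inaccurate copies of a neuron can be combined so that their errors cancel,
and a smaller pool suffices.

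\begin{lemma}[Extrapolation in the noise level]\label{lem:extrap}
For every integer $\ell\ge1$ there are $c_\ell,\ldots,c_{2\ell}$ with
$\sum_j|c_j|\le9^\ell$ such that, for a standard Gaussian $G$, all $y\in\R$, and all
$\varsigma\ge0$,
\[
\Bigl|\sum_{j=\ell}^{2\ell}c_j\,\E\rho\bigl(y+\varsigma\sqrt{j/\ell}\,G\bigr)-\rho(y)\Bigr|
\le\frac{2\varsigma}{\sqrt\ell}.
\]
\end{lemma}

\begin{proof}
Define the coefficients by
\[
Q(p):=\sum_{i=\ell}^{2\ell}\binom{2\ell}ip^i(1-p)^{2\ell-i}=\sum_{j=\ell}^{2\ell}c_jp^j.
\]
Then $\sum_j|c_j|\le3^{2\ell}$ and $Q(1)=1$. Markov's inequality for the number of
failures in a binomial experiment gives $0\le1-Q(p)\le\min\{1,2(1-p)\}$ on $[0,1]$.

The signed average in the statement reproduces affine functions. It multiplies
$\cos\omega y$ by $Q(e^{-\omega^2\varsigma^2/(2\ell)})$, which differs from one by at most
$\min\{1,\omega^2\varsigma^2/\ell\}$. By \eqref{eq:rep}, it changes $|y|$ by at most
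$4\varsigma/(\pi\sqrt\ell)$, and $y_+$ by at most half as much. Integrate against $\nu$.
\end{proof}

\begin{theorem}[Budget--time tradeoff]\label{thm:large}
For every integer $\ell\ge1$, possibly depending on $\eps$, there is a learner with
weighted budget $V=60\cdot9^\ell\sqrt N$ and running time
\[
\boxed{\ \poly(N/\eps)\exp\bigl(C\ell+C(\ell\eps)^{-1/(2s)}\bigr).\ }
\]
\end{theorem}

\begin{proof}
For an integer $k\ge1$, let $\Lambda$ be the $N\times N$ diagonal matrix with
$\Lambda_{ii}=k^{-1}\min\{1,(i/k)^{2s}\}$. Then $x^\top\Lambda x\le Ck^{-2s}$ on
$\Qs\cap\R^N$. Write $f_N=\int\psi_\theta\,d\lambda$, with $\theta=t(v,\beta)$ and
$F_\theta$ as in Lemma~\ref{lem:round}. Let $\mathsf G_{v,j}$ be the Gaussian law with mean
$v$ and covariance $(j/\ell)\Lambda$. Lemma~\ref{lem:round} with $v'=v$, followed by
Lemma~\ref{lem:extrap}, gives
\begin{equation}
\Bigl|\psi_\theta(x)-\sum_{j=\ell}^{2\ell}c_j\int F_\theta(v',x)\,d\mathsf G_{v,j}(v')\Bigr|
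\le C\delta+\frac{Ck^{-s}}{\sqrt\ell}.
\label{eq:smooth}
\end{equation}

Let $\mathsf P_j$ be the centered Gaussian law with covariance $j(\ell k)^{-1}\mathrm{Id}$,
and put $D_{v,j}=d\mathsf G_{v,j}/d\mathsf P_j$. For $0<p\le1$, the density of
$\mathcal N(y,p\varsigma^2)$ with respect to $\mathcal N(0,\varsigma^2)$ has second moment
\[
\frac1{\sqrt{p(2-p)}}\exp\Bigl(\frac{y^2}{(2-p)\varsigma^2}\Bigr)
\le p^{-1/2}e^{y^2/\varsigma^2}.
\]
Multiplying over the coordinates gives
$\int D_{v,j}^2\,d\mathsf P_j\le e^k\prod_{i\le k}(k/i)^s\le e^{(s+1)k}$.

For each $j$, draw $v_{j,1},\ldots,v_{j,J}$ independently from $\mathsf P_j$. Take as pool
all parameters $t'(v_{j,i},\beta')$ with $(t',\beta')\in\Gamma_\delta$. The function
\[
f(x):=\int\sum_{j=\ell}^{2\ell}\frac{c_j}J\sum_{i=1}^J
D_{v,j}(v_{j,i})\,F_\theta(v_{j,i},x)\,d\lambda(\theta)
\]
is a network on this pool. Since $0\le F_\theta\le1$, inequality \eqref{eq:smooth} and
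Minkowski's inequality give
\[
\Bigl(\E\norm{f-f_N}_{L^2(\mu)}^2\Bigr)^{1/2}
\le C\delta+\frac{Ck^{-s}}{\sqrt\ell}+\frac{9^\ell e^{(s+1)k/2}}{\sqrt J}.
\]
The weighted cost of $F_\theta(v',\cdot)$ is at most $1+\norm{v'}$, whose mean under
$\mathsf G_{v,j}$ is at most $1+\sqrt{1+2N}\le3\sqrt N$. Thus the expected weighted cost of
$f$ is at most $V/20$.

For a large constant $C$, choose $\delta=\sqrt\eps/C$,
$k=\lceil C(\ell\eps)^{-1/(2s)}\rceil$, and $J=\lceil C\,81^\ell e^{(s+1)k}/\eps\rceil$. By
Markov's inequality, with probability at least $0.9$ the network $f$ has weighted cost
at most $V$ and $\norm{f-f_N}_{L^2(\mu)}^2\le\eps/4$. Run the greedy algorithm over the
pool, with $m$ and $n$ polynomial in $V/\eps$, and apply \eqref{eq:pool}.
\end{proof}

\begin{remark}[Two choices of the budget]
Taking $\ell\asymp\log(1/\eps)$ keeps the budget polynomial and gives running time
$\poly(N)\exp(o(\eps^{-1/(2s)}))$. Hence the sharper form of Theorem~\ref{thm:gap} does not
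extend to polynomial budgets. Taking $\ell\asymp\eps^{-\kappa}$, with
$0<\kappa\le1/(2s+1)$, lowers the exponent to $(1-\kappa)/(2s)$. On the Euclidean ball the
endpoint is $\exp(O(\eps^{-1/2}))$, the running time given by the polynomial-kernel
method of \cite{gkkt}.
\end{remark}

\section*{Discussion and Conclusion}

\paragraph{What the lower bounds cover.}
The lower bounds are conditional on Assumptions~\ref{ass:eth} and~\ref{ass:gap}, and they
concern worst-case input laws. They apply to every training method that returns a
shallow network within the stated budget, however many samples it uses. They do not
apply to other kinds of predictors, or to a particular benign law such as one with
independent coordinates. For the envelope $1/j$, and ignoring factors polynomial in $N$,
the results are as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
Budget & Time for squared error $\eps$ & Matching lower bound\\
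\midrule
constant, weighted & $\exp(\Theta(\eps^{-1/2}))$ & under Gap-ETH\\
polynomial, weighted or outer & $\exp(\eps^{-1/2+o(1)})$ & under ETH\\
$\exp(O(\eps^{-\kappa}))$, $0<\kappa\le1/3$ & $\exp(O(\eps^{-(1-\kappa)/2}))$ & not claimed\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Selection versus learning.}
The accuracy schedule of \cite[Remark~7.2]{bfm} asks for additive error $O(1/m)$ at step
$m$. An oracle meeting it for all bounded residuals costs $\exp(\Theta(m^{1/s}))$. Squared
error $O(1/m)$ costs only $\exp(\Theta(m^{1/(2s)}))$, because the rounding error of the
pool enters \eqref{eq:pool} quadratically. The hard residuals of Lemma~\ref{lem:decide}
are a multiple of the labels, so they already arise at the first greedy step on
noiseless data.

\paragraph{Remaining range.}
We do not determine the optimal running time for superpolynomial budgets. In
particular, we do not know whether the exponent $1/(2s)$ persists for every budget of
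size $\exp(\eps^{-o(1)})$.

\paragraph{Conclusion.}
Coordinate decay makes the exponential part of neuron selection independent of the
resolution, and it fixes the exponent in the accuracy. Searching a finite pool attains
that exponent. Under ETH, it cannot be lowered by more data, greater width, larger inner
weights, or a polynomially larger variation budget.

\end{document}
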